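# How Many Quantiles Does Feature Screening Need? Exact Minimax Boundaries for Monotone Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantile-composited screening ranks $p$ predictors after thresholding each one at $s$ sample quantiles. We determine the best levels, weights and number of quantiles when the goal is to retain every predictor with large *conditional* mutual information. We assume that the class label is stochastically monotone in the predictors, and that these are independent, or totally positive with limited overall correlation. We also assume that $\log p=n^{\xi+o(1)}$ with $0<\xi<1$, and that all class probabilities are at least $n^{-o(1)}$. No marginal signal condition is imposed. For $s=n^{o(1)}$ levels fixed in advance, the smallest information that can be screened is asymptotically $\kappa_s\sigma\sqrt{2\log p/n}$. Here, $\sigma$ is the standard deviation of the label, and $\kappa_s$ solves an explicit quantization problem. For $s=1,2,3,4,\dots$, the factor $\kappa_s^2$ has order $\log^2n$, $\log n$, $(\log\log n)^2$, $\log\log n,\dots$, and we find every leading constant. No procedure, marginal or joint, can improve on the factor $\pi/\sqrt3$ in the worst case. To come within any fixed multiple greater than one of this limit, $2\log^*n+O(1)$ quantiles are necessary and sufficient.

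**Keywords:** feature screening; quantile-composited; conditional mutual information; minimax boundary

**MSC:** 62H30; 62C20; 62G30

## 1. Introduction

In tumor classification and similar problems, the predictors far outnumber the observations, and most are discarded before a classifier is fitted. This step must be cheap, so it usually examines one predictor at a time. It must also retain predictors whose value appears mainly in combination with others.

Fan and Lv [1] introduced sure independence screening for linear models. For a categorical response, Huang et al. [2] used chi-square statistics, Mai and Zou [3] used Kolmogorov distances, Cui et al. [4] used a Cramér–von Mises index, and Xie et al. [5] used a category-adaptive index. A recent model-free proposal is that of Cheng et al. [6]. Chen and Lu [7] threshold each predictor at $s$ equally spaced quantiles and combine the resulting Pearson statistics. They choose their weights heuristically, and they leave the choice of $s$ as an open problem.

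The usual theory is poorly suited to this problem. It assumes that the chosen marginal index is large for every active predictor, so the assumption itself changes with the grid. We instead fix a target that does not refer to any index: the information that a predictor adds to the other predictors. In monotone models, this information is bounded by an integral of marginal contrasts over all quantile levels. Choosing quantiles then amounts to majorizing that integral by a finite sum of least variance.

Under conditions (C1)–(C4) below, we obtain three results. First, a weighted composite of quantile indicators has the sure screening property for jointly important predictors. Second, its threshold is minimax, including the constant, among all procedures that use the same number of preassigned quantiles. With slightly more than $2\log^*n$ quantiles, it is minimax among all procedures. Here, $\log^*n$ is the number of logarithms needed to bring $n$ down to at most one. Third, we compute the asymptotic price of every fixed $s$, and show that equal spacing requires $s\gg\log^2n$ for full efficiency.

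The closest screening results are the following. Gamarnik and Gaudio [8] recover the support of a sparse isotonic model under a uniform design, with guarantees in terms of marginal concordance. Klusowski and Tian [9] analyze decision stumps in terms of marginal projections. Moryoussef and Kipnis [10] obtain fundamental limits in a parametric model with rare, weak features. The loss from grouping in parametric problems is a classical subject [11]. We know of no earlier exact boundary for screening by conditional information, with or without a limit on the quantiles.

Several of our tools come from elsewhere. For a noiseless binary label and independent predictors, conditional information is the entropy influence of Keller [12]. In that case, Theorem 1 is a continuous form of the familiar identity between the influences and the first-order Fourier coefficients of a monotone Boolean function. Our bound on the model size follows an idea of Fan and Song [13]. The lower bound adapts the random monotone formulas of Talagrand [14] and Blum et al. [15]. The optimization that emerges is the dual quantization problem of Pagès and Wilbertz [16]. Quantizer ranges that grow like a tower of exponentials were used by Mayekar and Tyagi [17] for gradient compression.

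Section 2 presents the procedure, its optimality and two extensions. Section 3 solves the problem of choosing the quantiles, and Section 4 concludes. Appendix A contains the proofs.

## 2. A Weighted Quantile Screening Procedure

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and $Y\in\{1,\dots,K\}$ with $K\ge2$. Write $\nu_k=P(Y=k)$ and $\sigma^2=\operatorname{Var}(Y)$. Let $U_j$ be the probability integral transform of the $j$-th predictor $X_j$. We measure the importance of $X_j$, in natural logarithms, by

$$\mathcal I_j=\max_{S\not\ni j}I(X_j;Y\mid X_S),\qquad\text{and put}\qquad \mathcal A(\lambda)=\{j:\mathcal I_j\ge\lambda\sigma\}.$$

This importance measure is due to Catav et al. [18]. It is at least $I(X_j;Y\mid X_{-j})$, with equality for independent predictors. We impose two structural conditions.

**(C1)** $X$ has a positive density $f$ on a product of open intervals, with finite marginal densities of all orders. The density is multivariate totally positive of order two (MTP$_2$), that is, $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$.

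**(C2)** For every $k$, $P(Y>k\mid X=x)$ is nondecreasing in each coordinate of $x$.

Condition (C1) includes independent predictors. Condition (C2) allows interactions of any order, with or without noise. The direction of each predictor and the order of the classes need not be known; see Section 2.2.

Let $\ell(u)=\log\{u/(1-u)\}$. The Pearson index at level $\tau$ and the untrimmed self-weighted index of [7] are

$$Q_j(\tau)=\frac{\operatorname{Var}\{P(U_j>\tau\mid Y)\}}{\tau(1-\tau)},\qquad Q_j=\frac{\int_0^1Q_j^2(\tau)\,d\tau}{\int_0^1Q_j(\tau)\,d\tau},$$

where $0/0=0$. The method rests on the following inequality.

**Theorem 1.** *Under (C1) and (C2),*

$$\mathcal I_j\le\operatorname{Cov}\{Y,\ell(U_j)\}=\int_0^1\{E(Y\mid U_j>\tau)-E(Y\mid U_j\le\tau)\}\,d\tau\le3.5\,\sigma\sqrt{Q_j}.\tag{1}$$

*The first inequality is an equality if the predictors are independent, $K=2$, and $Y$ is a function of $X$.*

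**Remark 1.** Theorem 1 gives a reason for the self-weighting in [7], because the unweighted index obeys no such bound. Take independent predictors and $Y=1+\mathbf 1\{U_1>t,\ U_2>1/2\}$ with $t\to0$. Then $\mathcal I_1\asymp t\log(1/t)$, whereas $\{\int Q_1(\tau)d\tau\}^{1/2}\asymp t\sqrt{\log(1/t)}$. The Kolmogorov distance between the two classes is only of order $t$.

We now replace the integral in (1) by a finite sum. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, so that $\|\ell\|=\pi/\sqrt3$. Put

$$\rho=\sqrt{2\log p/n},\qquad L=\log(1/\rho),\qquad e_\tau(u)=\mathbf 1\{u>\tau\}-(1-\tau),$$

and let $\ell_b$ be $\ell$ clipped to $[-b,b]$.

A *grid* is a set $\mathcal T=\{\tau_1<\dots<\tau_s\}\subset(0,1)$ chosen without reference to the data. A score $\phi=\sum_lw_le_{\tau_l}$ with $w_l\ge0$ is *admissible* if

$$\int_t^1\phi\ \ge\ \int_t^1\ell_L\qquad\text{for all }t\in(0,1).\tag{2}$$

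Define $\kappa(\mathcal T)$ as the least norm of an admissible score on $\mathcal T$.

Let $Z_{ij}(\tau)$ indicate that $X_{ij}$ exceeds the $\lceil n\tau\rceil$-th order statistic of predictor $j$. Our ranking index is

$$\widehat R_j=\sum_{k=1}^K\frac1{\hat\nu_k}\Big[\frac1n\sum_{i=1}^n\mathbf 1\{Y_i=k\}\sum_{l=1}^sw_l\{Z_{ij}(\tau_l)-(1-\tau_l)\}\Big]^2,\tag{3}$$

where $\hat\nu_k$ is the sample class proportion and empty classes are omitted. Thus, the Pearson residuals are combined across levels before they are squared. By multiple selection, (3) costs $O\{n\log(s+1)\}$ operations per predictor when $s,K\le n$. The selected set $\widehat{\mathcal A}$ consists of the $\lfloor n/\log n\rfloor$ predictors with the largest $\widehat R_j$.

### 2.1. Theoretical Properties

The model and the grid may vary with $n$. We need two growth conditions.

**(C3)** $\log p=n^{\xi+o(1)}$ for a fixed $\xi\in(0,1)$, and $\min_k\nu_k\ge n^{-o(1)}$.

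**(C4)** For some $M=n^{o(1)}$ and all square-integrable $f_j$, we have $\operatorname{Var}\{\sum_jf_j(X_j)\}\le M\sum_j\operatorname{Var}\{f_j(X_j)\}$.

Condition (C3) permits $K=n^{o(1)}$ unbalanced classes. Condition (C4) holds with $M=1$ under independence. For a Gaussian copula, it holds with $M$ equal to the largest eigenvalue of the correlation matrix [19]. In particular, the binary logistic model with autoregressive Gaussian predictors in Example 4 of [7] satisfies (C1), (C2) and (C4).

**Theorem 2** (Sure screening). *Assume (C1)–(C4). Let $\phi$ be admissible, with $s=n^{o(1)}$ and $\|\phi\|_\infty=n^{o(1)}$. For every fixed $\varepsilon>0$,*

$$P\big\{\mathcal A\big((1+\varepsilon)\|\phi\|\rho\big)\subseteq\widehat{\mathcal A}\big\}\to1 .$$

For the converse, a *$\mathcal T$-procedure* is any rule that uses only the labels and the indicators $Z_{ij}(\tau)$ with $\tau\in\mathcal T$. It may combine different predictors in any way, at any computational cost.

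**Theorem 3** (Lower bound). *Let $p$ and $(\nu_k)$ satisfy (C3), and let $\widetilde{\mathcal A}$ be a possibly randomized procedure that selects at most $n$ predictors. Suppose that either*

1. *$\widetilde{\mathcal A}$ is arbitrary and $\kappa=\pi/\sqrt3$; or*
2. *$\widetilde{\mathcal A}$ is a $\mathcal T$-procedure with $|\mathcal T|=n^{o(1)}$, and $1\le\kappa\le\kappa(\mathcal T)$ with $\kappa=n^{o(1)}$.*

*For every fixed $\varepsilon\in(0,1)$, there is a sequence of models satisfying (C1)–(C4) under which*

$$P\big\{\mathcal A\big((1-\varepsilon)\kappa\rho\big)\subseteq\widetilde{\mathcal A}\big\}\to0 .$$

*In these models, the predictors are independent and uniform, $Y$ is a function of at most $\log^6n+2$ of them, and the class probabilities are $(1+o(1))\nu_k$.*

We call $\lambda$ the *boundary* of a family of procedures, each selecting at most $n$ predictors, if the following holds for every $\varepsilon\in(0,1)$. One member succeeds at $(1+\varepsilon)\lambda$ as in Theorem 2, and every member fails at $(1-\varepsilon)\lambda$ as in Theorem 3.

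**Corollary 1.** *Under (C1)–(C4), if every cell of $\mathcal T$ has length at least $n^{-o(1)}$, then the boundary of $\mathcal T$-procedures is $\kappa(\mathcal T)\rho$.*

Hence, $\kappa^2(\mathcal T)$ is the factor by which the grid enters the required sample size.

### 2.2. Extensions

**Unknown directions and class order.** The index (3) does not depend on how the classes are numbered. Theorem 2 also holds if (C1) and (C2) are satisfied only after reversing an unknown set of predictors. For a reversed predictor, replace the class score $a$ by $-a$ in Step 3 of the proof, and use $\ell(1-u)=-\ell(u)$.

**Nominal classes.** For independent predictors, the proof of Theorem 1 for $X_j$ uses monotonicity in $x_j$ alone. Each predictor may therefore have its own ordering of the classes. Theorems 1 and 2 then hold with $Y$ and $\sigma$ computed in that ordering. This covers multinomial logistic models with arbitrary coefficients: order the classes by their coefficients on $x_j$.

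## 3. The Choice of Quantiles

Let $\kappa_s$ be the infimum of $\kappa(\mathcal T)$ over grids with at most $s$ levels. Write $F(x)=1/(1+e^{-x})$ and

$$D(a,b)=\int_a^b(x-a)(b-x)\,dF(x).$$

**Theorem 4** (Optimal levels and weights). *For every $s\ge1$ and $L>0$,*

$$\kappa_s^2=\|\ell_L\|^2+\min_{-L=b_0<\dots<b_s=L}\ \sum_{l=1}^sD(b_{l-1},b_l).\tag{4}$$

*A minimizing sequence of nodes gives an admissible score of norm $\kappa_s$, through*

$$w_l=b_l-b_{l-1},\qquad\tau_l=\frac1{w_l}\int_{b_{l-1}}^{b_l}F(x)\,dx.\tag{5}$$

*Under (C1)–(C4), if $s=n^{o(1)}$, then the boundary of all procedures based on a grid of at most $s$ levels is $\kappa_s\rho$. It is attained by (3) with the choice (5).*

Put $L_1=L$ and $L_{m+1}=\log L_m$. Under (C3), $L\sim\frac12(1-\xi)\log n$.

**Theorem 5** (The number of quantiles). *Under (C3), the following statements hold as $n\to\infty$.*

1. *For fixed $m\ge1$, $\ \kappa_{2m-1}^2\sim L_m^2$ and $\kappa_{2m}^2\sim(2\log2)L_m$.*
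2. *For fixed $C>\pi/\sqrt3$, the least $s$ with $\kappa_s\le C$ is $2\log^*n+O(1)$, where the $O(1)$ term depends on $C$. In particular, $\kappa_s\to\pi/\sqrt3$ if $s-2\log^*n\to\infty$, and $\kappa_s\to\infty$ if $s-2\log^*n\to-\infty$.*
3. *For any sequence $s\ge1$, the equally spaced grid $\tau_l=l/(s+1)$ satisfies $\kappa^2(\mathcal T)\sim\pi^2/3+2L^2/(s+1)$.*

Part 2, together with Theorems 2–4, shows that the boundary of *all* procedures under (C1)–(C4) is

$$\pi\sqrt{\frac{2\log p}{3n}},$$

and that a marginal procedure attains it. Table 1 lists the grids constructed in the proof of part 1.

**Table 1.** Asymptotically optimal grids. Each is symmetric about $1/2$, and the levels are shown to first order.

| $s$ | Levels in $(0,1/2]$ | $\kappa_s^2$ | $\kappa^2$ with equal spacing |
|---|---|---|---|
| 1 | $1/2$ | $L^2$ | $L^2$ |
| 2 | $(\log2)/L$ | $(2\log2)L$ | $2L^2/3$ |
| 3 | $L^{-2},\ 1/2$ | $L_2^2$ | $L^2/2$ |
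| 4 | $L^{-2},\ (\log2)/L_2$ | $(2\log2)L_2$ | $2L^2/5$ |
| 5 | $L^{-2},\ L_2^{-2},\ 1/2$ | $L_3^2$ | $L^2/3$ |

The iterated logarithms have a simple explanation. A predictor that acts through a threshold at a small level $t$ carries information of order $t\log(1/t)$. At a level $\tau\in(t,1/2]$, it produces a standardized contrast of order $t/\sqrt\tau$. The level $\tau$ therefore covers all thresholds down to about $\exp(-\tau^{-1/2})$, and each further level gains one exponential.

## 4. Conclusions

Under (C1)–(C4), a marginal composite of very few quantile indicators screens for conditional information as well as any procedure can in the worst case. Formulas (4) and (5) give the optimal levels and weights, and Theorem 5 answers the question of [7] about their number in this setting.

The boundaries are first-order asymptotic statements, and we make no claim about small samples. Non-monotone effects, and levels chosen after inspecting the labels, are not covered by our results on the number of quantiles.

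## Appendix A. Proof of Main Results

We use three results of Karlin and Rinott [20].

- Marginals of an MTP$_2$ density are MTP$_2$.
- Under such a density, the conditional expectation of a bounded nondecreasing function, given some coordinates, is nondecreasing in those coordinates.
- If nonnegative functions satisfy $f_1(x)f_2(x')\le f_3(x\vee x')f_4(x\wedge x')$, then $\int f_1\int f_2\le\int f_3\int f_4$.

We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [21]. It states that an empirical distribution function has uniform error above $x$ with probability at most $2e^{-2nx^2}$. Direct integration gives

$$\ell(u)=\int_0^1\frac{e_\tau(u)}{\tau(1-\tau)}\,d\tau,\qquad\int_t^1\ell=h(t):=-t\log t-(1-t)\log(1-t).\tag{A1}$$

**Proof of Theorem 1.** Fix $S\not\ni j$ and put $W=X_S$. Let $F_j(\cdot\mid W)$ be the conditional distribution function of $X_j$. Then $U^*=F_j(X_j\mid W)$ is uniform and independent of $W$. By [20], $\eta_k(x,w)=P(Y>k\mid X_j=x,W=w)$ is nondecreasing, and $F_j(x\mid w)$ is nonincreasing in $w$.

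*Step 1: conditional quantiles.* Let $V$ be an independent uniform variable. Without changing the law of $(X_j,W,Y)$, we may take $Y=1+\sum_{k<K}\mathbf 1\{V\le\eta_k(X_j,W)\}$. Up to a null set, $\{Y>k\}=\{U^*>T_k\}$ for some function $T_k$ of $(W,V)$. Since $V$ is independent of $(X_j,W)$,

$$I(X_j;Y\mid W)\le I(X_j;Y\mid W,V)=H(Y\mid W,V)\le\sum_{k<K}Eh(T_k)=E\{Y\ell(U^*)\}.$$

The last equality uses (A1).

*Step 2: marginal quantiles.* Fix $\tau$. In the space of $(X_j,W)$, consider

$$E_1=\{U_j>\tau\ge U^*\},\qquad E_2=\{U^*>\tau\ge U_j\}.$$

These events have equal probability. If $(x,w)\in E_1$ and $(x',w')\in E_2$, then $x>x'$, and

$$F_j(x\mid w\vee w')\le\tau<F_j(x'\mid w\wedge w').$$

Hence, the maximum of the two points lies in $E_1$ and their minimum lies in $E_2$.

Let $f$ now denote the density of $(X_j,W)$, and let $\mu=1+\sum_k\eta_k$. Apply the four-function inequality to $f\mathbf 1_{E_1}$, $\mu f\mathbf 1_{E_2}$, $\mu f\mathbf 1_{E_1}$ and $f\mathbf 1_{E_2}$. It gives $E(Y\mathbf 1_{E_2})\le E(Y\mathbf 1_{E_1})$, which is $E\{Ye_\tau(U^*)\}\le E\{Ye_\tau(U_j)\}$. Integrating by (A1) proves the first inequality and the identity in (1).

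In the stated equality case, $Y$ is a threshold function of $U_j$ given $X_{-j}$. Thus, $I(X_j;Y\mid X_{-j})=H(Y\mid X_{-j})=E\{Y\ell(U_j)\}$.

*Step 3: the self-weighted index.* By the Cauchy–Schwarz inequality, the integrand in (1) is at most $\sigma[Q_j(\tau)/\{\tau(1-\tau)\}]^{1/2}$. By Hölder's inequality, its integral is at most

$$\sigma\,B(1/3,1/3)^{3/4}\Big\{\int Q_j^2(\tau)\,d\tau\Big\}^{1/4},$$

where $B$ is the beta function. Finally, $B(1/3,1/3)^{3/4}<3.5$ and $\{\int Q_j^2(\tau)d\tau\}^{1/2}\le Q_j$. □

Let $\mathcal C$ be the cone of bounded nondecreasing functions on $(0,1)$ with mean zero. For $\psi\in\mathcal C$, the function $\Psi(t)=\langle e_t,\psi\rangle=\int_t^1\psi$ is concave and vanishes at $0$ and $1$. Let $\Pi_{\mathcal T}$ denote averaging over the cells of $\mathcal T$, and write $\bar\tau=\min(\tau,1-\tau)$.

**Lemma A1.** *Let $\psi\in\mathcal C$.*

*(a) $\|\Pi_{\mathcal T}\psi\|$ is nondecreasing in $\Psi$, and $\|\Pi_{\mathcal T\cup\mathcal T'}\psi\|\le\|\Pi_{\mathcal T}\psi\|+\|\Pi_{\mathcal T'}\psi\|$.*

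*(b) If $|t_l-\tau_l|\le\eta\bar\tau_l$ for all $l$, with $\eta<1$, then $|\Psi(t_l)-\Psi(\tau_l)|\le\eta\Psi(\tau_l)$ and $\|\Pi_t\psi\|\le\frac{1+\eta}{1-\eta}\|\Pi_{\mathcal T}\psi\|$.*

*(c) For $0<b\le b'$, we have $\frac b{b'}\langle\ell_{b'},\psi\rangle\le\langle\ell_b,\psi\rangle\le\langle\ell,\psi\rangle$.*

*(d) $\|\psi\|_1\le\langle\ell,\psi\rangle$, and $\Pi_{\mathcal T}|\psi|\le|\Pi_{\mathcal T}\psi|+8\|\psi\|_1$.*

*(e) Every admissible $\phi$ satisfies $\langle\phi,\psi\rangle\ge\langle\ell_L,\psi\rangle$. Moreover,*

$$\kappa(\mathcal T)=\sup_{0\ne\psi\in\mathcal C}\frac{\langle\ell_L,\psi\rangle}{\|\Pi_{\mathcal T}\psi\|},\qquad\|\ell_L\|\le\kappa(\mathcal T)\le L/\sqrt{\bar\tau_1}.$$

**Proof.** The projection $\Pi_{\mathcal T}\psi$ is a nonnegative combination of the $e_{\tau_l}$. Therefore,

$$\|\Pi_{\mathcal T}\psi\|=\max_{w\ge0,\ w\neq0}\frac{\sum_lw_l\Psi(\tau_l)}{\|\sum_lw_le_{\tau_l}\|},\qquad\langle e_t,e_{t'}\rangle=\min(t,t')\min(1-t,1-t')\ge0 .$$

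Part (a) follows, because deleting terms from $\sum_lw_le_{\tau_l}$ lowers its norm.

The first claim of (b) holds because $\Psi(t)/t$ is nonincreasing and $\Psi(t)/(1-t)$ is nondecreasing. Moving the levels multiplies each inner product above by at least $(1-\eta)^2$, which gives the second claim.

For (c), both $\ell-\ell_b$ and $\ell_b-(b/b')\ell_{b'}$ are odd about $1/2$ and nonnegative on $(1/2,1)$. Their inner products with $\psi$ are therefore nonnegative.

For (d), (A1) gives $\langle\ell,\psi\rangle\ge4\int\Psi\ge2\max\Psi=\|\psi\|_1$. Also, $\psi\le4\|\psi\|_1$ on $(0,3/4]$ and $\psi\ge-4\|\psi\|_1$ on $[1/4,1)$. This proves the second claim for cells inside either interval. Any other cell has length above $1/2$, so the average of $|\psi|$ on it is at most $2\|\psi\|_1$.

The first claim of (e) follows from (2) and $\psi=\int e_t\,d\psi(t)$. Since $\langle\phi,\psi\rangle=\langle\phi,\Pi_{\mathcal T}\psi\rangle$, the supremum $\kappa'$ in (e) is at most $\kappa(\mathcal T)$. The score $(L/\bar\tau_1)e_{\tau_1}$ is admissible, which gives the upper bound. Taking $\psi=\ell_L$ gives the lower bound.

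It remains to show $\kappa(\mathcal T)\le\kappa'$. Let $z$ be the point of least norm in the closure of the convex set $\{\Pi_{\mathcal T}\psi:\psi\in\mathcal C,\ \langle\ell_L,\psi\rangle=1\}$. Then $z\in\mathcal C$ and $\|z\|=1/\kappa'$. The projection inequality gives $\langle z,\psi\rangle\ge\|z\|^2\langle\ell_L,\psi\rangle$ on $\mathcal C$. Taking $\psi=e_t$ shows that $z/\|z\|^2$ is admissible, and its norm is $\kappa'$. □

Let $\hat t_{jl}$ be the $\lceil n\tau_l\rceil$-th order statistic of $U_{1j},\dots,U_{nj}$. For $s\le n$ and large $n$, Bernstein's inequality for binomial counts gives, for each $j$,

$$P\Big\{|\hat t_{jl}-\tau_l|\le\frac{\bar\tau_l}{\log n}+\frac{\log^3n}n\ \text{ for all }l\Big\}\ge1-n^{-2}.\tag{A2}$$

We repeatedly use two consequences of (C3): $n^{-1/2+o(1)}=o(\rho)$, and $n^{K+s}=p^{o(1)}$ when $s=n^{o(1)}$.

**Proof of Theorem 2.** Write $\kappa=\|\phi\|$, which exceeds one for large $n$, and $\mathcal A=\mathcal A((1+\varepsilon)\kappa\rho)$. Fix $\delta\in(0,1/2)$ with $(1+\delta)(1+2\delta)<1+\varepsilon$. Let $\mathbb S$ be the set of class scores $a$ with $Ea(Y)=0$ and $Ea^2(Y)=1$. Uniformly on $\mathbb S$, $\|a\|_\infty=n^{o(1)}$. Define

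$$\phi_t(u)=\sum_lw_l[\mathbf 1\{u>t_l\}-(1-\tau_l)],\qquad S_j(a)=\frac1n\sum_ia(Y_i)\phi_{\hat t_j}(U_{ij}).$$

We have $|S_j(1)|\le\sum_lw_l/n=o(\rho)$, and $\max_k|\hat\nu_k/\nu_k-1|\to0$ in probability. Hence, with probability tending to one and uniformly in $j$,

$$\widehat R_j^{1/2}=(1+o(1))\sup_{a\in\mathbb S}S_j(a)+o(\rho).$$

*Step 1: few predictors are noticeably dependent on $Y$.* For $a\in\mathbb S$, put $f_j=E\{a(Y)\mid X_j\}$. By (C4),

$$\sum_jEf_j^2=E\Big\{a(Y)\sum_jf_j\Big\}\le\Big(M\sum_jEf_j^2\Big)^{1/2},$$

so $\sum_jEf_j^2\le M$. Let $\chi_j^2$ be the sum of $Ef_j^2$ over an orthonormal basis of centered class scores. Then $\sum_j\chi_j^2\le MK$. Also, $\chi_j$ bounds the correlation between any function of $Y$ and any function of $X_j$.

The set $\mathcal B=\{j:\chi_j>\delta\rho\}$ thus has at most $n^{1-\xi+o(1)}\le\lfloor n/\log n\rfloor$ elements. Theorem 1 gives $\mathcal I_j\le\sigma\chi_j\pi/\sqrt3$, so $\mathcal A\subseteq\mathcal B$.

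*Step 2: predictors outside $\mathcal B$.* By DKW, $\max_{j,l}|\hat t_{jl}-\tau_l|\le\rho$ with probability tending to one. Fix $j\notin\mathcal B$, $a\in\mathbb S$, and a vector $t$ with $\max_l|t_l-\tau_l|\le\rho$. Then $\|\phi_t-\phi\|\le\sqrt\rho\sum_lw_l=o(1)$.

The variable $a(Y)\phi_t(U_j)$ is bounded by $n^{o(1)}$. Its mean is at most $(\delta+o(1))\kappa\rho$. Its second moment is at most $\|\phi_t\|^2+\chi_jn^{o(1)}=(1+o(1))\kappa^2$. By Bernstein's inequality, an average of $(1-o(1))n$ independent copies exceeds its mean by $(1+\delta)\kappa\rho$ with probability at most $p^{-(1+\delta)^2+o(1)}$.

The vector $\hat t_j$ equals $(U_{i_1j},\dots,U_{i_sj})$ for one of $n^s$ index tuples. For a fixed tuple, condition on these observations and delete them. This changes the average by $o(\rho)$ and leaves independent copies. Take a union bound over $j$, the tuples, and a $1/n$-net of $\mathbb S$ of size at most $(3n)^K$. There are $p^{1+o(1)}$ events, so with probability tending to one,

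$$\max_{j\notin\mathcal B}\widehat R_j^{1/2}\le(1+2\delta+o(1))\kappa\rho .$$

*Step 3: predictors in $\mathcal A$.* Take $a(Y)=(Y-EY)/\sigma$. By [20], $\psi_j(u)=E\{a(Y)\mid U_j=u\}$ belongs to $\mathcal C$. Apply DKW to $Y+U_j$ for the at most $n$ indices in $\mathcal A$, and then use (A2), Lemma A1(b) and $\|\psi_j\|_\infty=n^{o(1)}$. With probability tending to one, for all $j\in\mathcal A$,

$$S_j(a)=\sum_lw_l\Psi_j(\hat t_{jl})+o(\rho)\ge(1-o(1))\langle\phi,\psi_j\rangle-o(\rho).$$

Since $\|\ell-\ell_b\|_1\le2e^{-b}$, Lemma A1(c),(e) and Theorem 1 give

$$\langle\phi,\psi_j\rangle\ge\frac{\langle\ell_{(1+\delta)L},\psi_j\rangle}{1+\delta}\ge\frac{\mathcal I_j/\sigma-n^{o(1)}\rho^{1+\delta}}{1+\delta}\ge\frac{1+\varepsilon-o(1)}{1+\delta}\,\kappa\rho .$$

Every member of $\mathcal A$ therefore outranks every predictor outside $\mathcal B$. Step 1 completes the proof. □

The lower bound uses a monotone function whose sampled values look like independent noise.

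**Lemma A2.** *Let $r=\lceil\log^6n\rceil$, and let $W,W_1,W_2,\dots$ be independent and uniform on $(0,1)^r$. There exist a function $g\ge0$ and a random nondecreasing function $V:(0,1)^r\to[0,1]$, independent of these points, with the following properties.*

*(a) $|g(W)-1|=O(\log^{-3/2}n)$ outside an event of probability at most $2n^{-8}$.*

*(b) The law of $\{(W_i,V(W_i))\}_{i\le n}$ is within $o(1)$, in total variation, of that of independent pairs $(W_i,V_i')$ with $P(V_i'\le v\mid W_i)=v^{g(W_i)}$.*

*(c) There is a nonrandom distribution function $\Gamma$ on $[0,1]$ with $\Gamma'(v)\to1$ and $\Gamma(v)/v\to1$ uniformly on $[1/n,1]$. With probability tending to one over $V$, the distribution function of $V(W)$ given $V$ is uniformly within $2/n$ of $\Gamma$.*

**Proof.** Let $\omega=\lceil25\log n\rceil$. Give each tuple in $\{1,\dots,r\}^\omega$ an independent mark with distribution function $v^{(2/r)^\omega}$ on $[0,1]$. Let $B(W)$ be the set of coordinates of $W$ that exceed $1/2$. Define $V(W)$ as the largest mark in $B(W)^\omega$, or zero if this set is empty.

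The function $V$ is nondecreasing. Given $W$, the distribution function of $V(W)$ is $v^{g(W)}$, where $g(W)=(2|B(W)|/r)^\omega$. By Hoeffding's inequality, $|2|B(W)|/r-1|\le4\sqrt{\log n/r}$ with probability at least $1-2n^{-8}$. This proves (a).

Take $N=n^3$ points and write $B_i=B(W_i)$. With probability tending to one, all $B_i$ are nonempty and $|B_i\cap B_{i'}|\le\frac34|B_i|$ for all $i\ne i'$. In that case, at most a fraction $N(3/4)^\omega$ of the tuples in $B_i^\omega$ is shared with another point.

Define $V_i'$ as the maximum over $B_i^\omega$ after replacing the shared marks by fresh copies, separately for each $i$. These variables have the law required in (b). We have $V_i'=V(W_i)$ unless one of the two maxima occurs at a shared tuple. By exchangeability of the marks, the probability that this happens for some $i$ is at most $2N^2(3/4)^\omega\to0$. This proves (b).

Apply DKW to the $V_i'$, and also to the $V(W_i)$ conditionally on $V$. With probability tending to one, the two samples coincide, so the distribution function of $V(W)$ given $V$ is within $1/n$ of $Ev^{g(W)}$. Let $\Gamma(v)$ be the expectation of $v^{g(W)}$ conditionally on the good event in (a). On that event, both $v^{g-1}$ and $gv^{g-1}$ tend to one uniformly on $[1/n,1]$. This proves (c). □

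**Proof of Theorem 3.** Fix $\delta>0$ with $(1-\delta)^3>1-\varepsilon$. Let $\Pi$ be the identity in case 1 and $\Pi_{\mathcal T}$ in case 2.

*Step 1: a least favorable direction.* Choose a nonzero $\psi_0\in\mathcal C$ with $\langle\ell_L,\psi_0\rangle\ge(1-\delta)\kappa\|\Pi\psi_0\|$. In case 1, take $\psi_0=\ell_L$. In case 2, use Lemma A1(e).

Obtain $\psi_1$ by averaging $\psi_0$ on each of the two tails where $|\ell|>(1-\delta)L$. This does not increase $\Psi$ or the norm, so $\|\Pi\psi_1\|\le\|\Pi\psi_0\|$. By Lemma A1(c),

$$\langle\ell,\psi_1\rangle\ge\langle\ell_{(1-\delta)L},\psi_1\rangle=\langle\ell_{(1-\delta)L},\psi_0\rangle\ge(1-\delta)^2\kappa\|\Pi\psi_1\|.$$

Each tail has length at least $\rho^{1-\delta}/2$. By Lemma A1(d), a positive multiple $\psi$ of $\psi_1$ therefore satisfies, for some fixed $c>0$,

$$\langle\ell,\psi\rangle=(1-\delta)^3\kappa\rho,\quad\|\Pi\psi\|\le(1-\delta)\rho,\quad\|\psi\|_1\le\kappa\rho,\quad\|\psi\|_\infty\le2\kappa\rho^\delta\le n^{-c}.\tag{A3}$$

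*Step 2: the model.* Put $y_k=\nu_1+\dots+\nu_k$. Let $\mu_0$ and $\sigma_0^2$ be the mean and variance of the distribution $(\nu_k)$. Define $a(y)=(k-\mu_0)/\sigma_0$ on $(y_{k-1},y_k]$, and $A(y)=\int_0^ya$. Then

$$\|a\|=1,\qquad\|a\|_\infty=n^{o(1)},\qquad-1\le A\le0,\qquad\sum_{k<K}|A(y_k)|=\sigma_0 .$$

Let the predictors $U_1,\dots,U_p$ be independent and uniform, and let $W=(U_1,\dots,U_r)$. For an index $J>r$ to be chosen later, set

$$Y=1+\sum_{k<K}\mathbf 1\{V(W)>y_k+\psi(U_J)A(y_k)\}.\tag{A4}$$

This label is nondecreasing in every predictor. Fix a realization of $V$ that satisfies Lemma A2(c). Each cut point moves by at most $n^{-c}=o(\min_k\nu_k)$. Thus, the class probabilities are $(1+o(1))\nu_k$ uniformly in $k$, $\sigma\sim\sigma_0$, and (C1)–(C4) hold.

Given $W$, the label takes at most two adjacent values. By (A1),

$$\mathcal I_J\ge H(Y\mid W)=E\{Y\ell(U_J)\}=-\sum_{k<K}\int_0^1\ell(u)\,\Gamma\{y_k+\psi(u)A(y_k)\}\,du+O(K/n).$$

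Use $\int\ell f=\frac12\iint\{\ell(u)-\ell(u')\}\{f(u)-f(u')\}\,du\,du'$, the monotonicity of $\ell$ and $\psi$, and $\Gamma'=1+o(1)$. The right-hand side becomes $(1+o(1))\sigma_0\langle\ell,\psi\rangle$. Hence, $J\in\mathcal A((1-\varepsilon)\kappa\rho)$ for large $n$.

*Step 3: reduction to a test.* Let $P_J$ be the law obtained from (A4) by replacing $V(W_i)$ with $V_i'$. Let $P_0$ be the same law with $\psi=0$, which does not depend on $J$. Since $|\widetilde{\mathcal A}|\le n$, we can choose $J>r$ with

$$P_0(J\in\widetilde{\mathcal A})\le n/(p-r).\tag{A5}$$

It suffices to prove $P_J(J\in\widetilde{\mathcal A})\to0$. By Lemma A2(b), the same then holds under (A4) on average over $V$. It therefore holds for some realization satisfying Lemma A2(c).

We additionally reveal the variables $\widetilde Y_i\in[0,1]$ defined by $V_i'=\widetilde Y_i+\psi(U_{iJ})A(\widetilde Y_i)$. They are well defined because $\|\psi\|_\infty\|a\|_\infty<1$, and they determine the labels. From now on, condition on values of $W_1,\dots,W_n$ for which all $g_i=g(W_i)$ satisfy Lemma A2(a). The remaining values have probability $o(1)$.

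When $U_{iJ}=u$, observation $i$ has likelihood ratio

$$\Lambda_i(u)=\{1+\psi(u)a(\widetilde Y_i)\}\Big\{1+\psi(u)\frac{A(\widetilde Y_i)}{\widetilde Y_i}\Big\}^{g_i-1}=1+\beta_i\psi(u)+O\{n^{-c/2}|\psi(u)|\},\tag{A6}$$

where $\beta_i=a(\widetilde Y_i)+(g_i-1)A(\widetilde Y_i)/\widetilde Y_i$. Note that $|\beta_i|\le n^{o(1)}$, so $\Lambda_i=1+o(1)$ uniformly.

Under $P_0$, $\widetilde Y_i$ is independent of $U_{iJ}$. It has density $1+o(1)$ on $[1/n,1]$ and mass $O(1/n)$ elsewhere. Hardy's inequality gives $\|A(y)/y\|\le2$, and hence $E_0\beta_i^2\le1+o(1)$.

*Step 4: the likelihood ratio of the thresholded data.* Consider case 2. Reveal all predictors other than $J$. For predictor $J$, reveal the indices and values of the order statistics $\hat t=(\hat t_{Jl})_l$, and the cell containing each other observation. These data determine all indicators available to the procedure.

Under $P_0$, the unrevealed values are conditionally independent and uniform on their cells. The likelihood ratio of the revealed data is therefore at most

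$$2^s\prod_i{}'\,(\Pi_{\hat t}\Lambda_i)(U_{iJ}),$$

where the product omits the observations that serve as cut points.

Let $t$ be any vector satisfying the bounds in (A2). Levels with $\bar\tau_l\ge n^{-1}\log^4n$ have relative error at most $2/\log n$. The other $t_l$ lie within $3n^{-1}\log^4n$ of an endpoint. Since $|\psi|\le1$, the projection of $\psi$ on those levels alone has norm $O(n^{-1/2}\log^2n)=o(\rho)$. Lemma A1(a),(b) and (A3) now give

$$\|\Pi_t\psi\|\le(1-\delta+o(1))\rho .$$

Put $\Delta_i=(\Pi_t\Lambda_i)(U_{iJ})-1$. Then $E_0\Delta_i=0$, and $\Delta_i=o(1)$ uniformly. By (A3), (A6) and Lemma A1(d), $E_0\Delta_i^2\le\{(1-\delta)^2+o(1)\}\rho^2$. Consequently,

$$E_J(1+\Delta_i)^\delta=E_0(1+\Delta_i)^{1+\delta}\le\exp\big[\tfrac12\delta(1+\delta)\{(1-\delta)^2+o(1)\}\rho^2\big].$$

Since $n\rho^2=2\log p$, Markov's inequality yields

$$P_J\Big\{\prod_i{}'(1+\Delta_i)>p^{1-\delta}\Big\}\le p^{-\delta^3(1-\delta)+o(1)}.\tag{A7}$$

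Apply (A7) conditionally on the observations in each of the $n^s=p^{o(1)}$ possible tuples of cut points. A union bound and (A2) show that the likelihood ratio is at most $p^{1-\delta/2}$ with $P_J$-probability tending to one.

In case 1, the same conclusion follows directly from (A7), with $\Pi_t$ replaced by the identity and no observations omitted. In both cases, (A5) gives

$$P_J(J\in\widetilde{\mathcal A})\le p^{1-\delta/2}\,\frac n{p-r}+o(1)\to0 .\qquad\square$$

**Proof of Corollary 1.** The condition on the cells gives $s=n^{o(1)}$, and Lemma A1(e) gives $\kappa(\mathcal T)=n^{o(1)}$. The minimizing score is constant on cells, so its supremum norm is also $n^{o(1)}$. Apply Theorems 2 and 3. □

**Proof of Theorem 4.** For $\phi\in\mathcal C$, put $G_\phi(x)=\int_0^1(\phi(u)-x)^+du$, and write $G=G_{\ell_L}$. We have

$$G_\phi(x)=\max_t\Big\{\int_t^1\phi-x(1-t)\Big\},\qquad\int_t^1\phi=\min_x\{G_\phi(x)+x(1-t)\}.$$

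Thus, (2) is equivalent to $G_\phi\ge G$. Also,

$$\|\phi\|^2=2\int_{\mathbb R}\{G_\phi(x)-(-x)^+\}\,dx.\tag{A8}$$

Given nodes $b_l$, let $\widetilde G$ interpolate $G$ linearly between them, and let it equal $G$ outside $[-L,L]$. By convexity, $\widetilde G\ge G$. The slope of $\widetilde G$ on $[b_{l-1},b_l]$ is $\tau_l-1$, with $\tau_l$ as in (5). Hence, $\widetilde G=G_\phi$ for the score (5), which is therefore admissible and takes the values $b_0,\dots,b_s$.

Since $G''=F'$ on $(-L,L)$, two integrations by parts give

$$\|\phi\|^2-\|\ell_L\|^2=2\int(\widetilde G-G)=\sum_lD(b_{l-1},b_l).$$

Conversely, let an admissible score $\phi$ take the values $z_0\le\dots\le z_s$. Evaluating $G_\phi\ge G$ at $z_0$ and $z_s$ shows that

$$z_0\le-L,\qquad z_s\ge L.\tag{A9}$$

Clip these values to $[-L,L]$ to obtain nodes $b_l$. On each interval $[b_{l-1},b_l]$, the function $G_\phi$ is linear and dominates $G$. So $G_\phi\ge\widetilde G$, and (A8) gives the lower bound in (4).

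A minimum over weakly ordered nodes exists by compactness. Its nodes are distinct, because splitting an interval strictly lowers the cost. This proves (4).

Finally, the optimal score satisfies $\kappa_s\le\|\phi\|_\infty=L=n^{o(1)}$. Theorem 2, and Theorem 3 with $\kappa=\kappa_s$, give the boundary. □

**Proof of Theorem 5.** Let $\gamma(x)=\log(1+e^{-x})$. Then $\gamma''=F'$ and $\gamma(-x)=x+\gamma(x)$, and

$$D(a,b)=(b-a)\{\gamma(a)+\gamma(b)\}-2\int_a^b\gamma .$$

It follows, with absolute constants, that

$$\begin{aligned}D(a,b)&=b\gamma(a)+O(1)&&(0\le a\le b),\\ D(-a,b)&=ab+a\gamma(b)+b\gamma(a)+O(1)&&(a,b\ge0).\end{aligned}\tag{A10}$$

Since $F'(x)\le e^{-x}$, we also have $D(a,b)\le be^{-a}$ for $0\le a\le b$.

The cost $D$ increases with the interval, and $\gamma(x)\ge e^{-x}/2$ for $x\ge0$. If the sum in (4) is at most $D^*$, where $D^*\ge1$, then consecutive nodes $a<b$ with $b>0$ must therefore satisfy

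$$\max(a,0)\ge\log b-\log D^*-O(1).\tag{A11}$$

The symmetric statement holds for negative nodes.

*Part 1.* Use the nodes $\pm L_1,\dots,\pm L_m$, together with $0$ when $s=2m$. Each outer interval costs at most one. By (A10), the central part costs $L_m^2+O(1)$ when $s=2m-1$, and $(2\log2)L_m+O(1)$ when $s=2m$.

For the lower bounds, apply (A11) to an optimal sequence with $D^*=2L_m^2$, starting from $b_s=L_1$. By induction, $b_{s-i+1}\ge(1-o(1))L_i$ for $i\le m$. Thus, $b_{s-m+1}\ge H$ and $b_{m-1}\le-H$ for some $H\sim L_m$.

If $s=2m-1$, these two nodes are adjacent, and their interval costs at least $H^2-O(1)$. If $s=2m$, exactly one node $x$ lies between them, and by symmetry we may assume $x\ge0$. When $x\ge H$, the cost is again at least $H^2-O(1)$. Otherwise, (A10) gives

$$D(-H,x)+D(x,H)\ge H\{x+2\gamma(x)\}-O(1)\ge(2\log2)H-O(1),$$

because $x+2\gamma(x)=2\log\{2\cosh(x/2)\}$.

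*Part 2.* Note that $\log^*L=\log^*n+O(1)$. Suppose that $\kappa_s\le C$. By (A11), any node $b$ above a constant depending on $C$ is preceded by a node $a\ge\frac12\log b$. For $b\ge4$, this implies $4a\ge\log(4b)$. There are consequently at least $\log^*L-O(1)$ positive nodes, and as many negative ones.

For the upper bound, fix an integer $H\ge16$ and put $x_0=L$ and $x_{i+1}=2\log x_i$. While $x_i>H$, we have $x_{i+1}/4\le\log(x_i/4)$ and $x_{i+1}\le x_i/2$. Hence, at most $\log^*L$ terms occur before the sequence falls to $H$ or below.

Use these terms and their negatives as nodes, together with a mesh of width $1/H$ on $[-H,H]$. The interval with upper endpoint $x_i$ costs at most $x_ie^{-x_{i+1}}=1/x_i$. The total cost is therefore at most $4/H+1/(4H^2)$. For a sufficiently large fixed $H$, this is below $C^2-\pi^2/3$, and the number of intervals is at most $2\log^*L+2H^2$.

*Part 3.* Put $\delta=1/(s+1)$. By (A9), an admissible score has absolute value at least $L$ on the two end cells. Split the integral (A8) at $|x|=\sqrt L$, and use $G_\phi\ge G$ on the inner part. This gives

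$$\|\phi\|^2\ge\pi^2/3-o(1)+2\delta(L-\sqrt L)^2 .$$

Conversely, take $\phi=\Pi_{\mathcal T}\ell_L+L(e_\delta+e_{1-\delta})$. At the grid points, $\int_t^1\phi$ exceeds $\int_t^1\ell_L$ by $L\delta$. The latter function is $L$-Lipschitz, and $|\phi|\ge L$ on the end cells, so $\phi$ is admissible. Its squared norm is at most

$$\pi^2/3+2\delta\{L+\log(e/\delta)\}^2=(1+o(1))(\pi^2/3+2\delta L^2).\qquad\square$$
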